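# How Far from Associative Is the Convolution Defined by a Monotone Norm?

Claude

*Autonomous unpublished manuscript*

We measure the failure of associativity of the generalized infimal convolution that Volle attached to a monotone norm $N$ on $\mathbb R^2$. On a logarithmic scale, the worst defect on three nonnegative convex functions is at least one half, and at most four times, the distance from $N$ to the $\ell_p$ norms. No associative operation on nonnegative convex functions approximates this convolution within a smaller factor than the best $\ell_p$ convolution does. When $N(1,0)=N(0,1)=1$, we also find the exact rates at which long bracketings drift apart.

Keywords: Monotone norms, infimal convolution, associativity, Bohnenblust's theorem, convex duality.

## 1. Introduction

Let $X\ne\{0\}$ be a real normed space and let $N$ be a monotone norm on $\mathbb R^2$, that is, a norm which is nondecreasing on $\mathbb R^2_+$. Starting from the distance to an epigraph, Volle [11] introduced the operation
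$$(f\,\square_N\, g)(x)=\inf_{u\in X}N(f(x-u),g(u))$$
on functions $f,g:X\to[0,+\infty]$. Denote by $N_p$ the $\ell_p$ norm. Then $N_1$ gives the infimal convolution and $N_\infty$ the level sum. Volle showed that the rules for infima, epigraphs, level sets and subdifferentials extend to every $N$.

Two classical properties are not extended in [11]. The first is associativity. The remark following [11, (3.2)] reduces it to the equation $N(N(r,s),t)=N(r,N(s,t))$ and notes that the norms $N_p$ satisfy it.

The second is the existence of a transform which turns the operation into a sum. For $p<+\infty$ one has
$$\big((f\,\square_{N_p}\,g)^p\big)^*=(f^p)^*+(g^p)^* . \tag{1.1}$$
For a general $N$ and proper convex $f,g$, Proposition 3.12 of [11] gives instead
$$(f\,\square_N\,g)^*=\min_{(\lambda,\mu)}\{(\lambda f)^*+(\mu g)^*\}, \tag{1.2}$$
where $(\lambda,\mu)$ runs over the maximal nonnegative elements of the dual unit ball. One may hope that another transform removes this minimum, at least up to a small error.

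Exact associativity is well understood. By theorems of Bohnenblust [2] and Pearson [10], it holds only for the norms $N_p$. Gardner, Hug and Weil [5] derived from this a characterization of the $L_p$ addition of symmetric convex sets. Gardner and Kiderlen [6] obtained classifications for operations between functions, including a characterization of Volle's pointwise operations. These results give no estimate when associativity fails. Our purpose is to give such estimates, which to our knowledge are new.

For monotone norms $M_1,M_2$ on $\mathbb R^n$ we set
$$\rho(M_1,M_2)=\sup_{z\in\mathbb R^n_+\setminus\{0\}}\Big|\ln\frac{M_1(z)}{M_2(z)}\Big| .$$
The distance from $N$ to the $\ell_p$ norms and the associativity defect of $N$ are
$$d(N)=\min_{1\le p\le+\infty}\rho(N,N_p),\qquad a(N)=\sup_{(r,s,t)\in\mathbb R^3_+\setminus\{0\}}\Big|\ln\frac{N(N(r,s),t)}{N(r,N(s,t))}\Big| .$$
As we shall see, $e^{a(N)}$ is the least factor within which $(f\square_N g)\square_N h$ and $f\square_N(g\square_N h)$ agree for all nonnegative convex $f,g,h$. In section 3 we prove that every monotone norm satisfies
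$$\tfrac12\,d(N)\le a(N)\le 4\,d(N). \tag{1.3}$$
The lower bound is a stable form of Bohnenblust's theorem. It is linear, uniform in $p$, and needs neither smoothness nor symmetry. The constant $4$ is optimal. The best constant on the left lies between $1/2$ and $1$, and we do not determine it.

In section 4 we compare long bracketings, assuming $N(1,0)=N(0,1)=1$. The worst ratio between two bracketings of depth at most $k$ is $D^k$, up to a factor $O(k^2)$, where $D$ is the least distortion between $N$ and an $\ell_p$ norm. The worst ratio between two bracketings of $n$ terms is $n^{1/p_--1/p_++o(1)}$, where $N_{p_+}\le N\le N_{p_-}$ is the tightest enclosure of $N$ by $\ell_p$ norms.

In section 5 we allow arbitrary associative operations, on any class of nonnegative functions containing the positive constants or the positive multiples of the norm. If such an operation lies between two of Volle's convolutions, then so does some $\square_{N_p}$. Hence the least logarithmic error with which (1.2) can be replaced by an additive rule, for an invertible transform, is exactly $d(N)$.

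## 2. Monotone norms in logarithmic variables

Only the values of a monotone norm $M$ on $\mathbb R^n_+$ matter here. We therefore identify $M$ with the norm $z\mapsto M(|z_1|,\dots,|z_n|)$. As in [11], $M(z)=+\infty$ when some $z_i=+\infty$. We put
$$\square_M(f_1,\dots,f_n)(x)=\inf\{M(f_1(x_1),\dots,f_n(x_n)):x_1+\dots+x_n=x\}.$$

A *bracketing* $T$ of $n$ terms is an ordered binary tree with $n$ leaves. Its *depth* is the greatest distance from the root to a leaf. Applying $N$ at each inner node gives a monotone norm $N_T$ on $\mathbb R^n$. Since $N$ commutes with infima [11, (2.1)], combining $f_1,\dots,f_n$ by $\square_N$ according to $T$ yields $\square_{N_T}(f_1,\dots,f_n)$.

The next lemma shows that the best constants are the same for norms and for convex functions. In particular, it justifies the interpretation of $a(N)$ given above.

**Lemma 2.1.** *Let $M_1,M_2$ be monotone norms on $\mathbb R^n$. If $M_1\le M_2$, then*
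$$\square_{M_1}(f_1,\dots,f_n)\le\square_{M_2}(f_1,\dots,f_n)$$
*for all nonnegative $f_i$. Conversely, if this inequality holds for all positive constants $f_i$, or for all positive multiples $f_i$ of the norm of $X$, then $M_1\le M_2$.*

**Proof.** Only the last case needs an argument. Let $f_i=\|\cdot\|/y_i$ with $y_i>0$, and let $M'$ be the dual norm of a monotone norm $M$. If $x=\sum x_i$, then
$$\|x\|\le\sum y_if_i(x_i)\le M'(y)\,M(f_1(x_1),\dots,f_n(x_n)).$$
Equality holds for $x_i=y_iz_ix/M'(y)$, where $z\ge0$, $M(z)=1$ and $\langle y,z\rangle=M'(y)$. Thus $\square_M(f_1,\dots,f_n)=\|\cdot\|/M'(y)$. The hypothesis gives $M_2'\le M_1'$, that is, $M_1\le M_2$. □

For a probability vector $w\in\mathbb R^n_+$ we define
$$G_M(w)=\inf_{z_1,\dots,z_n>0}\Big\{\ln M(z)-\sum w_i\ln z_i\Big\}.$$
This number is finite, because $M$ dominates a positive multiple of $N_\infty$. For $n=2$ we write $G_N(\theta)$ in place of $G_N(\theta,1-\theta)$. We also set
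$$H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta),$$
with the conventions $0\ln0=0$ and $0^0=1$.

This transform is known. Up to sign it is the indicator of a lattice norm used by Kalton [8]. The link between exact associativity and the functional equation of entropy is due to Connes and Consani, and was developed by Marcolli and Thorngren (see [9, Theorems 2.5 and 3.1]). We prove the properties that we need.

**Lemma 2.2.** *Let $M_1,M_2$ be monotone norms on $\mathbb R^n$, and $N$ a monotone norm on $\mathbb R^2$.*

a) *For $\eta\in\mathbb R$, one has $M_1\le e^\eta M_2$ iff $G_{M_1}\le G_{M_2}+\eta$. Hence $\rho(M_1,M_2)=\sup|G_{M_1}-G_{M_2}|$.*

b) *$G_N$ is concave and continuous on $[0,1]$, with $G_N(1)=\ln N(1,0)$ and $G_N(0)=\ln N(0,1)$.*

c) *For each $\theta\in[0,1]$ there are $r,s,\lambda,\mu\ge0$ such that $N(r,s)=1$, $\lambda z_1+\mu z_2\le N(z)$ on $\mathbb R^2_+$, and*
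$$r^\theta s^{1-\theta}=e^{-G_N(\theta)},\qquad \lambda^\theta\mu^{1-\theta}=e^{G_N(\theta)-H(\theta)}.$$

d) *$G_{N_p}=H/p$ for $1\le p\le+\infty$.*

**Proof.** a) Let $z$ have positive coordinates, and let $y$ be a subgradient of a monotone norm $M$ at $z$. Then $y\ge0$, and $w_i=y_iz_i/M(z)$ defines a probability vector. For every positive vector $\zeta$,
$$M(\zeta)\ge\langle y,\zeta\rangle=M(z)\sum w_i\frac{\zeta_i}{z_i}\ge M(z)\prod\Big(\frac{\zeta_i}{z_i}\Big)^{w_i}.$$
So the infimum defining $G_M(w)$ is attained at $z$. Consequently
$$\ln M(z)=\max_w\Big\{G_M(w)+\sum w_i\ln z_i\Big\}.$$
This formula and the definition of $G_M$ give the two implications.

b) As a finite-valued infimum of affine functions, $G_N$ is concave and upper semicontinuous, hence continuous on $[0,1]$. Its values at $0$ and $1$ follow from monotonicity.

c) For $\theta=1$ take $(r,s)=(1/N(1,0),0)$ and $(\lambda,\mu)=(N(1,0),0)$. The case $\theta=0$ is similar. For $0<\theta<1$, let $(r,s)$ maximize $r^\theta s^{1-\theta}$ on the nonnegative part of the unit ball. Then $r,s>0$, $N(r,s)=1$, and the maximum is $e^{-G_N(\theta)}$. The first order condition shows that $\lambda=\theta/r$ and $\mu=(1-\theta)/s$ have the required properties.

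d) For $N_p$ the maximizer in c) is $(\theta^{1/p},(1-\theta)^{1/p})$. □

For $\varphi:[0,1]\to\mathbb R$ and $0<x\le y<1$ we set
$$\delta\varphi(x,y)=\varphi(y)+y\,\varphi\Big(\frac xy\Big)-\varphi(x)-(1-x)\,\varphi\Big(\frac{y-x}{1-x}\Big).$$

**Proposition 2.3.** *For every monotone norm $N$ on $\mathbb R^2$ and every $c\in\mathbb R$, one has $|\delta(G_N-cH)|\le a(N)$.*

**Proof.** Let $w=(x,y-x,1-y)$. For $r,s,t>0$ and $z=N(r,s)$, the expression
$$\ln N(N(r,s),t)-x\ln r-(y-x)\ln s-(1-y)\ln t$$
is equal to
$$\big[\ln N(z,t)-y\ln z-(1-y)\ln t\big]+y\Big[\ln N(r,s)-\frac xy\ln r-\Big(1-\frac xy\Big)\ln s\Big].$$
The first bracket depends only on $z/t$ and the second only on $r/s$, and these ratios vary independently. So the transform of $N(N(r,s),t)$ at $w$ is $G_N(y)+yG_N(x/y)$.

In the same way, the transform of $N(r,N(s,t))$ at $w$ is $G_N(x)+(1-x)G_N\big(\frac{y-x}{1-x}\big)$. Lemma 2.2 a) now gives $|\delta G_N|\le a(N)$. For $N=N_1$ this says that $\delta H=0$, and the result follows. □

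## 3. Bracketing three functions: A lower bound

The equation $\delta\varphi=0$ belongs to the family of information equations, whose stability theory is surveyed in [7]. We only need the following maximum principle.

**Lemma 3.1.** *Let $\varphi:[0,1]\to[-m,m]$ satisfy $|\delta\varphi|\le\varepsilon$, and assume that $\varphi$ takes both values $m$ and $-m$ in $]0,1[$. Then $m\le2\varepsilon$. If moreover $\varphi(\theta)=\varphi(1-\theta)$ for all $\theta$, then $m\le\frac32\varepsilon$.*

**Proof.** We may suppose $m>0$. Let $u<v$ be points of $]0,1[$ at which the two extreme values are taken.

The function $\check\varphi=\varphi(1-\cdot)$ satisfies $\delta\check\varphi(x,y)=-\delta\varphi(1-y,1-x)$. Replacing $\varphi$ by $\check\varphi$ if necessary, we may assume that $u+v\ge1$. In the symmetric case we may even choose $\frac12\le u<v$. Replacing $\varphi$ by $-\varphi$ if necessary, we have $\varphi(u)=-m$ and $\varphi(v)=m$.

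Bounding the two weighted terms of $\delta\varphi$ by means of $|\varphi|\le m$, we get
$$\varphi(y)-\varphi(x)\le\varepsilon+(1+y-x)m\qquad(0<x\le y<1). \tag{3.1}$$
For $(x,y)=(u,v)$ this reads
$$\varepsilon\ge(1-(v-u))\,m .$$
If $v-u\le\frac13$, then $m\le\frac32\varepsilon$ and we are done.

Assume that $v-u>\frac13$. Then $u<v-\frac14\le v^2$. The point $v$ occurs twice in
$$\delta\varphi(v^2,v)=(1+v)\varphi(v)-\varphi(v^2)-(1-v^2)\,\varphi\Big(\frac v{1+v}\Big),$$
and we obtain
$$\varphi(v^2)\ge(1+v)m-(1-v^2)m-\varepsilon=(v+v^2)m-\varepsilon .$$
Now (3.1) with $(x,y)=(u,v^2)$ gives
$$(v+v^2)m-\varepsilon+m\le\varepsilon+(1+v^2-u)m,$$
that is, $(u+v)m\le2\varepsilon$. We always have $u+v\ge1$. In the symmetric case, $u+v=2u+(v-u)>\frac43$. □

**Theorem 3.2.** *For every monotone norm $N$ on $\mathbb R^2$,*
$$\tfrac12\,d(N)\le a(N)\le4\,d(N).$$
*If $N(r,s)=N(s,r)$ for all $r,s\ge0$, then $a(N)\ge\frac23\,d(N)$.*

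**Proof.** If $\rho(N,N_p)=d(N)$, both bracketings of three terms are within the factor $e^{2d(N)}$ of the $\ell_p$ norm of $\mathbb R^3$. This gives the upper bound.

For the lower bound, put $G=G_N$. Let $c$ minimize $\max|G-cH|$ over all real numbers, and let $m$ be the minimum.

We first check that $m=d(N)$. Since $H(0)=H(1)=0$, we have $|G(0)|\le m$ and $|G(1)|\le m$. Monotonicity and the triangle inequality then give $e^{-m}N_\infty\le N\le e^mN_1$, whence
$$-m\le G\le H+m .$$
If $c<0$, then also $G\le cH+m\le m$, so $0$ is a minimizer. If $c>1$, then also $G\ge cH-m\ge H-m$, so $1$ is a minimizer. We may thus take $c\in[0,1]$, and Lemma 2.2 gives $m=d(N)$.

The triples $(1,0,0)$ and $(0,0,1)$ show that $|G(1)|\le a(N)$ and $|G(0)|\le a(N)$. If one of these two absolute values equals $m$, then $d(N)\le a(N)$.

Otherwise the continuous function $\varphi=G-cH$ satisfies $|\varphi|<m$ at $0$ and $1$. We claim that it takes the value $-m$. If not, then $\varphi-\tau H>-m$ on $[0,1]$ for small $\tau>0$. Also $\varphi-\tau H<m$ on $[0,1]$, since $H>0$ on $]0,1[$. This contradicts the choice of $c$. Using $\varphi+\tau H$, we see likewise that $\varphi$ takes the value $m$.

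By Proposition 2.3, Lemma 3.1 applies with $\varepsilon=a(N)$. If $N$ is symmetric, so is $\varphi$. Both lower bounds follow. □

**Corollary 3.3.** *Assume that*
$$e^{-\varepsilon}f\square_N(g\square_Nh)\le(f\square_Ng)\square_Nh\le e^{\varepsilon}f\square_N(g\square_Nh)$$
*whenever $f,g,h$ are positive multiples of the norm of $X$, the factors $e^{\pm\varepsilon}$ multiplying the whole convolution. Then there is $p\in[1,+\infty]$ such that, for all $f,g:X\to[0,+\infty]$,*
$$e^{-2\varepsilon}(f\square_{N_p}g)\le f\square_Ng\le e^{2\varepsilon}(f\square_{N_p}g).$$
*In particular $f\square_Ng\le e^{4\varepsilon}(g\square_Nf)$.*

**Proof.** Lemma 2.1 gives $a(N)\le\varepsilon$, so $d(N)\le2\varepsilon$. The last assertion holds because $\square_{N_p}$ is commutative. □

**Remark 3.4.** For $N=e^\eta N_p$ one has $a(N)=d(N)=|\eta|$. Hence $\frac12$ cannot be replaced in (1.3) by a number greater than $1$.

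To see that $4$ is optimal, fix $0<r<s$ with $2r^2+s^2=1$, and put $z=\sqrt{1-r^2}$. The vectors $(z,r)$, $(r,s)$, $(r,z)$, $(s,r)$ have distinct directions. Choose a smooth function $\psi$ of the direction, with $|\psi|\le1$, which vanishes near the axes, equals $1$ at the first two vectors and equals $-1$ at the last two.

For small $\eta>0$, the function $N=e^{\eta\psi}N_2$ defines a monotone norm. Indeed, the circle has positive curvature, and the gradient of $N_2$ is positive on the support of $\psi$. Clearly $d(N)\le\eta$. A first order expansion at the triple $(r,s,r)$ gives $a(N)\ge(4-2r^2)\eta+O(\eta^2)$, and $r$ may be taken arbitrarily small.

## 4. Long bracketings

Let $B_k$ be the complete bracketing of depth $k$. Each of its $2^k$ leaves is described by a sequence of $k$ turns, left or right. For a nonempty set $S$ of leaves, $1_S$ denotes its indicator vector.

Deleting the branches which do not lead to $S$, and suppressing the nodes left with one child, we get a bracketing $T(S)$ of $|S|$ terms, of depth at most $k$. Write $\mathbf 1=(1,\dots,1)$. A suppressed node only multiplied its input by $N(1,0)$ or $N(0,1)$. Therefore
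$$\begin{aligned}N_{T(S)}(\mathbf 1)&\ge N_{B_k}(1_S)\quad\text{if }N(1,0)\le1\text{ and }N(0,1)\le1,\\ N_{T(S)}(\mathbf 1)&\le N_{B_k}(1_S)\quad\text{if }N(1,0)\ge1\text{ and }N(0,1)\ge1.\end{aligned}\tag{4.1}$$

We choose $S$ by the method of types [3]. Large deviations were used in a related way by Aubrun and Nechita [1] to characterize the $\ell_p$ norms.

**Lemma 4.1.** *Cut the $k$ turns into consecutive blocks of lengths $k_1,\dots,k_q\ge1$. Given integers $0\le j_i\le k_i$, let $W$ be the set of leaves with exactly $j_i$ left turns in block $i$, for each $i$. Put*
$$\alpha=\sum k_iH(j_i/k_i),\qquad\beta=\sum k_iG_N(j_i/k_i).$$
*Then $|W|\ge e^\alpha/(k+1)^q$ and, for every $S\subset W$,*
$$|S|\,e^{\beta-\alpha}\le N_{B_k}(1_S)\le e^\beta .$$

**Proof.** The binomial law with parameters $k_i$ and $j_i/k_i$ has its mode at $j_i$. Hence $\binom{k_i}{j_i}e^{-k_iH(j_i/k_i)}\ge1/(k_i+1)$, which gives the bound on $|W|$.

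Let $r_i,s_i,\lambda_i,\mu_i$ be given by Lemma 2.2 c) for $\theta=j_i/k_i$. For a leaf $\omega$, let $z_\omega$ be the product of one factor $r_i$ for each left turn in block $i$ and one factor $s_i$ for each right turn in block $i$, over all blocks. Define $y_\omega$ in the same way from $\lambda_i,\mu_i$.

By induction on the depth, $N_{B_k}(z)=1$ and $\langle y,\cdot\rangle\le N_{B_k}$ on the nonnegative orthant. For $\omega\in W$ we have $z_\omega=e^{-\beta}$ and $y_\omega=e^{\beta-\alpha}$. Thus $1_S\le e^\beta z$ and $\langle y,1_S\rangle=|S|e^{\beta-\alpha}$. □

**Corollary 4.2.** *For each $\theta\in\,]0,1[$ there are bracketings $T_n^\theta$ of $n$ terms such that, as $n\to\infty$,*
$$N_{T^\theta_n}(\mathbf 1)\ge n^{G_N(\theta)/H(\theta)+o(1)}$$
*for every monotone norm $N$ with $N(1,0)\le1$ and $N(0,1)\le1$. The reverse estimate holds when $N(1,0)\ge1$ and $N(0,1)\ge1$.*

**Proof.** Use a single block, with $j=\lfloor k\theta\rfloor$. Let $k\ge1$ be the least integer such that $e^{kH(j/k)}/(k+1)\ge n$. Then $k\sim\ln n/H(\theta)$, so that
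$$\alpha=(1+o(1))\ln n,\qquad\beta=\Big(\frac{G_N(\theta)}{H(\theta)}+o(1)\Big)\ln n .$$
Choose $S\subset W$ with $|S|=n$, put $T_n^\theta=T(S)$, and apply Lemma 4.1 and (4.1). □

Assume now that $N(1,0)=N(0,1)=1$, so that $N_\infty\le N\le N_1$. We set
$$D=\min_{1\le p\le+\infty}\Big(\sup\frac N{N_p}\Big)\Big(\sup\frac{N_p}N\Big),$$
$$p_-=\max\{p:N\le N_p\},\qquad p_+=\min\{p:N\ge N_p\},\qquad\gamma=\frac1{p_-}-\frac1{p_+}.$$
Unless $N$ is an $\ell_p$ norm, $D>1$ and $\gamma>0$.

Let $\Lambda_k$ be the least constant such that $N_T\le\Lambda_kN_{T'}$ for all bracketings $T,T'$ of depth at most $k$ with the same number of terms. Let $\Delta_n$ be the corresponding constant for all bracketings of $n$ terms. By Lemma 2.1, these are also the best constants for iterated convolutions of nonnegative convex functions.

**Theorem 4.3.** *Let $N$ be a monotone norm with $N(1,0)=N(0,1)=1$.*

a) *There is $\kappa>0$, depending on $N$, such that $\kappa\,k^{-2}D^k\le\Lambda_k\le D^k$ for all $k\ge1$.*

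b) *One has $\Delta_n\le n^\gamma$ for all $n$, and $\Delta_n=n^{\gamma+o(1)}$ as $n\to\infty$.*

**Proof.** Put $G=G_N$, so that $0\le G\le H$.

a) Let $K_1=\sup N/N_p$ and $K_2=\sup N_p/N$. Both are at least $1$. By induction, $K_2^{-k}N_p\le N_T\le K_1^kN_p$ for every $T$ of depth at most $k$. Hence $\Lambda_k\le D^k$.

Write $\operatorname{osc}=\max-\min$. By Lemma 2.2,
$$\ln D=\min_{0\le c\le1}\operatorname{osc}(G-cH).$$
For $c\le0$ the oscillation equals $\max(G-cH)$, which is nonincreasing in $c$. For $c\ge1$ it equals $\max(cH-G)$, which is nondecreasing. So a minimizer $c$ over $[0,1]$ is a minimizer over $\mathbb R$.

Let $E^+$ and $E^-$ be the compact sets on which $\varphi=G-cH$ is maximal and minimal. The right derivatives at $0$ of $\tau\mapsto\operatorname{osc}(\varphi-\tau H)$ and of $\tau\mapsto\operatorname{osc}(\varphi+\tau H)$ are
$$\max_{E^-}H-\min_{E^+}H\qquad\text{and}\qquad\max_{E^+}H-\min_{E^-}H .$$
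Both are nonnegative. Therefore the convex hulls of $H(E^+)$ and $H(E^-)$ have a common point $h_0$. For each sign, write it as a convex combination
$$h_0=\tau_1^\pm H(\theta_1^\pm)+\tau_2^\pm H(\theta_2^\pm),\qquad\theta_i^\pm\in E^\pm .$$

For each sign, apply Lemma 4.1 with $k_1=\lfloor\tau_1^\pm k\rfloor$, $k_2=k-k_1$ and $j_i=\lfloor\theta_i^\pm k_i\rfloor$, omitting an empty block. The bounded concave functions $G$ and $H$ are Lipschitz near every point of $]0,1[$, and $j_i/k_i=\theta_i^\pm$ when $\theta_i^\pm$ is $0$ or $1$. Hence
$$\alpha^\pm=kh_0+O(1),\qquad\beta^+=k(ch_0+\max\varphi)+O(1),\qquad\beta^-=k(ch_0+\min\varphi)+O(1).$$
Let $n=\min(|W^+|,|W^-|)$, so that $n\ge e^{kh_0-O(1)}/(k+1)^2$. Choose sets $S^\pm\subset W^\pm$ of cardinality $n$. Equality holds in (4.1), and we get
$$\Lambda_k\ge\frac{N_{T(S^+)}(\mathbf 1)}{N_{T(S^-)}(\mathbf 1)}\ge n\,e^{\beta^+-\alpha^+-\beta^-}\ge\frac{e^{-O(1)}D^k}{(k+1)^2}.$$

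b) Every bracketing satisfies $N_{p_+}\le N_T\le N_{p_-}$, and Hölder's inequality gives $\Delta_n\le n^\gamma$. By Lemma 2.2,
$$\frac1{p_-}=\sup_{]0,1[}\frac GH,\qquad\frac1{p_+}=\inf_{]0,1[}\frac GH .$$
Comparing the bracketings $T_n^\theta$ and $T_n^{\theta'}$ of Corollary 4.2, we obtain
$$\liminf_{n\to\infty}\frac{\ln\Delta_n}{\ln n}\ge\frac{G(\theta)}{H(\theta)}-\frac{G(\theta')}{H(\theta')} .$$
It remains to take the supremum over $\theta,\theta'\in\,]0,1[$. □

## 5. The nearest associative operation

In this section, $\mathcal F$ is a set of functions $X\to[0,+\infty]$ which contains all positive constants or all positive multiples of the norm. An operation on $\mathcal F$ is any map $\mathcal F\times\mathcal F\to\mathcal F$. It need not be monotone, homogeneous, commutative or continuous.

**Theorem 5.1.** *Let $L,U$ be monotone norms on $\mathbb R^2$. Assume that an associative operation $\circ$ on $\mathcal F$ satisfies*
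$$f\square_Lg\le f\circ g\le f\square_Ug\qquad\text{for all }f,g\in\mathcal F .$$
*Then $L\le N_p\le U$ for some $p\in[1,+\infty]$.*

**Proof.** The operations $\square_L$ and $\square_U$ are nondecreasing in each argument, and $f_1\circ\dots\circ f_n$ may be bracketed at will. By induction,
$$\square_{L_T}(f_1,\dots,f_n)\le f_1\circ\dots\circ f_n\le\square_{U_{T'}}(f_1,\dots,f_n)$$
for any two bracketings $T,T'$ of $n$ terms. Lemma 2.1 yields
$$L_T\le U_{T'} . \tag{5.1}$$

Evaluate (5.1) at $(1,0,\dots,0)$, giving the first leaf depth $n-1$ in one tree and depth $1$ in the other. We find
$$L(1,0)^{n-1}\le U(1,0)\qquad\text{and}\qquad L(1,0)\le U(1,0)^{n-1}$$
for all $n\ge2$. Hence $L(1,0)\le1\le U(1,0)$. The last leaf gives $L(0,1)\le1\le U(0,1)$ in the same way.

We may now use Corollary 4.2. Evaluating (5.1) at $\mathbf 1$, with $T=T_n^\theta$ and $T'=T_n^{\theta'}$, gives $G_L(\theta)/H(\theta)\le G_U(\theta')/H(\theta')$ for all $\theta,\theta'\in\,]0,1[$. Thus
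$$c_L:=\sup_{]0,1[}\frac{G_L}H\le\inf_{]0,1[}\frac{G_U}H=:c_U .$$
Since $L\le N_1$ and $U\ge N_\infty$, we have $c_L\le1$ and $c_U\ge0$. The number $c=\max(c_L,0)$ therefore lies in $[0,1]$ and satisfies $G_L\le cH\le G_U$. Lemma 2.2 gives the result with $1/p=c$. □

**Corollary 5.2.** *Let $N$ be a monotone norm on $\mathbb R^2$. If an associative operation $\circ$ on $\mathcal F$ satisfies*
$$e^{-\eta}(f\square_Ng)\le f\circ g\le e^\eta(f\square_Ng)\qquad\text{for all }f,g\in\mathcal F,$$
*then $\eta\ge d(N)$. This applies in particular to $f\circ g=\mathcal T^{-1}(\mathcal Tf+\mathcal Tg)$, for any bijection $\mathcal T$ from $\mathcal F$ onto a semigroup.*

*On the class of nonnegative real-valued continuous convex functions, an operation of this form attains $\eta=d(N)$.*

**Proof.** For the lower bound, apply Theorem 5.1 to $L=e^{-\eta}N$ and $U=e^\eta N$.

For the last assertion, choose $p$ with $\rho(N,N_p)=d(N)$. The function $f\square_{N_p}g$ is convex [11, Proposition 3.11] and lies between $0$ and $f+g(0)$, so it is continuous. If $p<+\infty$, take $\mathcal Tf=(f^p)^*$ and use (1.1). If $p=+\infty$, take $\mathcal Tf=(\{f<t\})_{t>0}$, with Minkowski addition at each level [11, Remark 3.5]. Both maps are injective. □

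Lemma 2.1 is immediate for the pointwise operation $N(f,g)$ of [11, section 4]. Hence Corollary 3.3, Theorem 4.3 and Theorem 5.1 hold for that operation too, with the same proofs.

We end with two examples and an application.

1) *A small defect does not control long bracketings.* Consider $N=\tau N_1+(1-\tau)N_\infty$ with $0<\tau<1$, one of the norms proposed in [11]. Then $N(1,s)=1+\tau s$ for $0\le s\le1$. As $N_p(1,s)=1+o(s)$ for $p>1$, we have $p_-=1$. By convexity of $N_p(1,\cdot)$, the inequality $N\ge N_p$ amounts to $1+\tau\ge2^{1/p}$. Theorems 3.2 and 4.3 give
$$a(N)\le4\ln(1+\tau),\qquad\Delta_n=n^{1-\log_2(1+\tau)+o(1)}.$$
As $\tau\to0$ the defect tends to $0$, while the exponent tends to $1$, its largest possible value.

2) *A one-sided estimate does not suffice in Corollary 3.3.* Let $1\le p<q<+\infty$, let $\sigma=1/p-1/q$, and let $N$ have the unit ball $\{|r|^p+|s|^q\le1\}$. For $r,s,t\ge0$ with $z:=1-r^p-t^q>0$, a direct computation gives
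$$N(r,N(s,t))\le1\iff s\le z^{1/p}(1-r^p)^{-\sigma},$$
$$N(N(r,s),t)\le1\iff s\le z^{1/q}(1-t^q)^{\sigma}.$$
The quotient of the first bound by the second is $\big(z/((1-r^p)(1-t^q))\big)^\sigma$. It is at most $1$, and less than $1$ when $r,t>0$. Since $N(r,N(s,t))<1$ implies $z>0$, homogeneity gives $N(N(r,s),t)\le N(r,N(s,t))$ on $\mathbb R^3_+$. Thus
$$(f\square_Ng)\square_Nh\le f\square_N(g\square_Nh)$$
for all nonnegative $f,g,h$, although $N$ is not an $\ell_p$ norm.

3) *Stability of $L_p$ addition.* Let $n\ge2$. By [5, Theorem 7.6 and Lemma 4.1], every Hausdorff continuous, $GL(n)$ covariant operation $\circ$ between origin-symmetric compact convex subsets of $\mathbb R^n$ satisfies $h_{A\circ B}=N(h_A,h_B)$. Here $h$ denotes the support function, and $N$ is the support function of a planar compact convex set symmetric about both axes.

Assume that this planar set has interior points, so that $N$ is a monotone norm. Assume also that the two bracketings of any three centered Euclidean balls have radii within the factor $e^\varepsilon$. Then $a(N)\le\varepsilon$, and Theorem 3.2 provides $p\in[1,+\infty]$ such that
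$$e^{-2\varepsilon}(A+_pB)\subset A\circ B\subset e^{2\varepsilon}(A+_pB)$$
for all origin-symmetric compact convex sets $A,B$. The case $\varepsilon=0$ is the nondegenerate case of [5, Theorem 7.9].
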